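# Generic polynomial games in any dimension have exact sum of squares solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider two-person zero-sum games with a polynomial payoff, played on compact semialgebraic sets of any dimension. For intervals, Parrilo showed that one semidefinite program yields the value and optimal strategies. In higher dimension the analogous programs form a hierarchy, which is known to converge in the limit. We prove that a single program of this hierarchy is exact, for every payoff of a given total degree outside a hypersurface. The strategy sets must be suitably described. Any Archimedean description with independent active gradients qualifies, and every compact semialgebraic set has a suitable description with auxiliary variables. The order of the program depends on the payoff. For a payoff drawn uniformly from a ball, order $k$ fails with probability $O(k^{-\alpha})$, where $\alpha>0$ depends on the descriptions and the degree.

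## I. INTRODUCTION

In a polynomial game each player has a continuum of actions, but the expected payoff involves only finitely many moments of the mixed strategies [6]. Parrilo [19, Theorem 2.8] used this to solve every such game on $[-1,1]\times[-1,1]$ by one primal-dual pair of semidefinite programs (SDPs). His argument needs an exact sum of squares (SOS) description of nonnegative polynomials. In several variables this is generally unavailable, and one obtains a sequence of approximations, indexed by an order $k$.

This paper shows that the exact solution survives in every dimension for generic payoffs. Fix compact semialgebraic strategy sets, with descriptions that are *admissible* in the sense of Section II-A; such descriptions always exist. Fix also a total degree. We prove that there are a nonzero polynomial $\Delta$ in the coefficients of the payoff $P$, and a constant $C$, such that the SDP pair of any order

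$$k\ \ge\ (1+\|P\|)^C/|\Delta(P)|$$

returns the exact value and the unique optimal strategies. The terms that couple the two players may even be prescribed arbitrarily, provided each player has a generic term of his own, of one degree higher.

Unlike the theorem for intervals, ours excludes some payoffs and lets the order vary. Exceptional payoffs already occur for the usual description of a three-dimensional ball, and in general no description admits a fixed order.

Section II sets up the problem, reviews earlier work, and proves the main theorem. Section III gives examples that explain its hypotheses. Section IV treats random payoffs and the impossibility of a fixed order, and Section V lists open questions.

## II. POLYNOMIAL GAMES IN SEVERAL VARIABLES

### A. Problem setup

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be nonempty compact semialgebraic sets. Player 1 picks $x\in X$, Player 2 picks $y\in Y$, and Player 2 pays $P(x,y)$. Mixed strategies are probability measures $\nu$ on $X$ and $\mu$ on $Y$. We write $P(\nu,y)$ and $P(x,\mu)$ for partial expectations. The minimax theorem, applied to the moment spaces as in [6], gives a value $\gamma^*$ and optimal strategies $\nu^*,\mu^*$. Their optimality means that the *slack polynomials*

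$$f(x)=\gamma^*-P(x,\mu^*),\qquad \tilde f(y)=P(\nu^*,y)-\gamma^* \tag{1}$$

are nonnegative on $X$ and $Y$, respectively.

Let $\mathbb R[x]_d$ denote the polynomials of degree at most $d$. We consider families of payoffs

$$\mathcal A=\mathcal B+\mathbb R[x]_{d+1}+\mathbb R[y]_{d'+1}, \tag{2}$$

where $\mathcal B$ is any nonempty affine space of polynomials of degree at most $d$ in $x$ and at most $d'$ in $y$. The space of *all payoffs of total degree at most $D\ge1$* has this form: take $d=d'=D-1$, and let $\mathcal B$ be spanned by the monomials of degree at most $D$ that involve both players. We use the Euclidean norm $\|P\|$ on coefficients.

Several standard facts [2] will be used without comment. Sets defined by first-order formulas over $\mathbb R$ are semialgebraic. Semialgebraic families of nonempty sets have semialgebraic selections. Semialgebraic maps do not raise dimension, and on an open domain they are $C^2$ off a closed semialgebraic set of lower dimension.

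A *description* of $X$ is a system

$$\hat X=\{\xi=(x,\text{auxiliary variables}) : g_i(\xi)\ge0,\ q_l(\xi)=0\}$$

of finitely many polynomial constraints whose solution set projects onto $X$. Let $Q_k(\hat X)$ consist of the polynomials

$$\sigma_0+\sum_i\sigma_ig_i+\sum_l\tau_lq_l,$$

where the $\sigma_i$ are SOS and each term has degree at most $2k$. All descriptions are assumed *Archimedean*: $\rho_0^2-|\xi|^2\in Q_k(\hat X)$ for some $\rho_0>0$ and $k$. We call $\{\|\xi\|_\infty\le\rho_0\}$ *the box*, and scale the $g_i$ so that $|g_i|\le1$ on it.

A *chart* is a pair $(S,h)$, where $S\subset X$ is semialgebraic, $h:\mathbb R^n\to\mathbb R^\kappa$ is polynomial, $S$ is relatively open in $\{h=0\}$, and $Dh$ has rank $\kappa$ on $S$. We allow $\kappa=0$. A description is *admissible* if it is of one of the following two kinds. Each comes with finitely many charts covering $X$.

- *Regular.* There are no auxiliary variables, and at each point of $X$ the gradients of the equations and active inequalities are linearly independent. A chart consists of the points with a given active set, and $h$ lists the equations and those active inequalities. The usual descriptions of balls, spheres, cubes and simplices are regular.

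- *Resolved.* For each chart $(S,h)$ of some finite cover there are auxiliary variables $r\in\mathbb R$, $v\in\mathbb R^\kappa$, and the equations include
$$h(x)=r^2v,\qquad r(1-|v|^2)=0. \tag{3}$$
Moreover, at every point of $\hat X$ with $h(x)=0$, the vector $v$ is either zero or a limit of $h(x_j)/|h(x_j)|$ for some sequence $x_j\to x$ in $X$. Note that (3) forces $r=0$ at such points.

**Lemma 2.1:** Every nonempty compact semialgebraic set has a resolved description.

*Proof:* First, every semialgebraic set $X$ is a finite union of charts, by induction on $p=\dim X$. For each $p$-dimensional irreducible component of its Zariski closure, choose $n-p$ polynomials $h$ that vanish on the component and have generically independent gradients there. Let $S$ be the interior of $X$ relative to the manifold $\{h=0,\ \operatorname{rank}Dh=n-p\}$. The part of $X$ not covered by these charts has dimension less than $p$.

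Now let $X$ be compact. For each chart form the compact set

$$\overline{\{(x,|h(x)|^{1/2},h(x)/|h(x)|):x\in X,\ h(x)\ne0\}}\ \cup\ \{(x,0,0):x\in X,\ h(x)=0\}.$$

The fiber product of these sets over $X$ is compact and semialgebraic, and projects onto $X$. By the finiteness theorem [2, Section 2.7], it is a finite union of sets $\{g_{ji}\ge0\text{ for all }i\}$. Introduce variables $\theta_j$ with $\theta_j^2=\theta_j$, $\sum_j\theta_j=1$ and $\theta_jg_{ji}\ge0$. Finally, append the valid equations (3) and a redundant ball constraint. ∎

This description depends on neither the payoff nor its degree.

### B. Earlier results and approaches

The multivariate hierarchy was outlined in [19] and developed by Laraki and Lasserre [13]. They proved asymptotic convergence, and gave a rank test that certifies exactness when it occurs. Gao, Tang and Yuan [8] give sufficient conditions for finite convergence of a related hierarchy. Nie, Yang and Zhou [18] compute *pure* saddle points of generic polynomials, when these exist.

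For a single decision maker, Nie [16] proved generic finite convergence of the SOS hierarchy. He used Marshall's representation theorem [14] for polynomials with finitely many nondegenerate zeros. Huang, Nie and Yuan [12] obtain finite convergence for generalized moment problems, *assuming* such nondegeneracy of the optimal nonnegative polynomial.

In a game, that assumption is the main difficulty. The slack polynomial is selected by an optimizing opponent, who can keep it degenerate on a whole open set of payoffs of a given bidegree (Example 3.2). To our knowledge, generic exactness for mixed strategies has not been established before, even on balls.

Several ingredients of our proof are borrowed. Counting dimensions in the graph of the normal cone map follows Bolte, Daniilidis and Lewis [3] and Drusvyatskiy, Ioffe and Lewis [7]. Nie [17] used a generic objective of higher degree to force atomic solutions of moment problems. Working in the square of the vanishing ideal is in the spirit of [5]. Composing a constraint with a univariate polynomial appears in [9], and representations of positive definite polynomial matrices are due to Scherer and Hol [21]. Our bound on the order rests on Baldi and Mourrain [1].

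### C. The slack polynomials of a generic game

Fix admissible descriptions, together with their charts. Call a nonempty set $Z\subset\mathbb R^n$ *flat* if every monomial of degree $d+1$ agrees on $Z$ with a polynomial of degree at most $d$. Let $I$ be the vanishing ideal of $Z$, and put $I_{d+1}=I\cap\mathbb R[x]_{d+1}$. For subsets of $Y$ we use $d'$ in place of $d$.

**Lemma 2.2:** A flat set $Z$ has at most $\dim\mathbb R[x]_d$ points. For each $z\in Z$, some $\ell_z\in\mathbb R[x]_d$ equals one at $z$ and zero on $Z\setminus\{z\}$. If $(u_i)$ is a basis of $I_{d+1}$, every $p\in I$ can be written as $\sum p_iu_i$ with $\deg p_i\le\deg p$.

*Proof:* Flatness provides, for each monomial of degree $d+1$, an element of $I_{d+1}$ equal to that monomial plus terms of lower degree. Subtracting multiples of these elements reduces any polynomial to degree at most $d$, without ever raising its degree. Hence every polynomial function on $Z$ comes from $\mathbb R[x]_d$, which gives the first two claims. If $p\in I$, its remainder lies in $I_{d+1}$, which gives the third. ∎

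Let $f\ge0$ on $X$. A zero $z\in X$ of $f$ is *nondegenerate* if there are a chart $(S,h)$ with $z\in S$, a vector $\lambda\in\mathbb R^\kappa$ and $\delta>0$ such that:

- **(N1)** $\nabla(f-\lambda\cdot h)(z)=0$;
- **(N2)** $\nabla^2(f-\lambda\cdot h)(z)$ is positive definite on $\ker Dh(z)$;
- **(N3)** $\lambda\cdot h(x)\ge\delta|h(x)|$ for all $x\in X$ near $z$.

We call $f$ *good* if it is nonnegative on $X$, its zero set in $X$ is flat, and all these zeros are nondegenerate.

Identify the polynomials of degree at most $d+1$ without constant term with $\mathbb R^N$. Then $p(x)=\langle p,[x]\rangle$, where $[x]$ is the vector of nonconstant monomials. The moment space is $M_X=\operatorname{conv}\{[x]:x\in X\}$. Put $f_p=\max_Xp-p$ and

$$\mathcal N_X=\{(p,\nu)\in\mathbb R^N\times M_X:\ \langle p,\nu\rangle=\max\nolimits_Xp\}.$$

The map $(p,\nu)\mapsto s=p+\nu$ is a semialgebraic bijection from $\mathcal N_X$ to $\mathbb R^N$, since $\nu$ is recovered as the point of $M_X$ nearest to $s$. Thus $\dim\mathcal N_X=N$.

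**Lemma 2.3:** Let $\mathcal E_X$ consist of the $(p,\nu)\in\mathcal N_X$ for which $f_p$ has a flat zero set but is not good. Then $\dim\mathcal E_X<N$.

*Proof:* The set $\mathcal E_X$ is semialgebraic. Suppose its image under $(p,\nu)\mapsto s$ contains a nonempty open set, and write $f_s$ for the corresponding polynomial. After shrinking the open set, we may assume that $s\mapsto f_s$ is $C^2$ and has constant rank. We may also assume that the zeros of $f_s$ are given by finitely many $C^2$ functions of $s$, each staying in one chart. Fix $s$, let $Z$ be the zero set of $f_s$, and denote directional derivatives in $s$ by dots.

*Step 1: the derivatives $\dot f$ fill $I_{d+1}$.* For fixed $z\in Z$, the function $s'\mapsto f_{s'}(z)$ has a minimum at $s$. So $\dot f\in I_{d+1}$, a space of dimension $N+1-|Z|$. On the other hand, the level set $\{s':f_{s'}=f_s\}$ lies in $p+\operatorname{conv}\{[z]:z\in Z\}$, which has dimension at most $|Z|-1$. By the constant rank theorem, the rank is at least $N+1-|Z|$.

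*Step 2: (N1) and (N2).* Follow one zero $z=z(s)$ in its chart $(S,h)$. It minimizes $f_s$ on the manifold $S$, so (N1) holds with a unique $\lambda(s)$, which is $C^1$. The Hessian $H$ in (N2) is positive semidefinite on $T=\ker Dh(z)$. Differentiating (N1) gives

$$\nabla\dot f(z)=-H\dot z+Dh(z)^T\dot\lambda,\qquad \dot z\in T. \tag{4}$$

By Step 1, $\dot f$ can be any of the polynomials $\ell_z(x)(x_i-z_i)$. The left side of (4) therefore ranges over $\mathbb R^n$. Since $\dim(T\times\mathbb R^\kappa)=n$, two things follow. The linear map $(\dot z,\dot\lambda)\mapsto-H\dot z+Dh(z)^T\dot\lambda$ is bijective, and $s\mapsto(z(s),\lambda(s))$ is a submersion into $S\times\mathbb R^\kappa$.

If $t\in T$ and $t^THt=0$, semidefiniteness gives $Ht\perp T$. Then $Ht$ lies in the range of $Dh(z)^T$, and injectivity gives $t=0$. This proves (N2).

*Step 3: (N3).* By the submersion property, every $(z',\lambda')\in S\times\mathbb R^\kappa$ near $(z,\lambda)$ arises from some $s'$ in a fixed compact neighborhood of $s$. The polynomial $f_{s'}-\lambda'\cdot h$ vanishes at $z'$ together with its gradient. Hence, with a uniform constant,

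$$0\le f_{s'}(x)\le\lambda'\cdot h(x)+C|x-z'|^2\qquad(x\in X).$$

Let $x\in X$ be near $z$, with $h(x)\ne0$. Since $Dh(z)$ has full rank, there is $z'\in S$ with $|x-z'|=O(|h(x)|)$. Take $\lambda'=\lambda-2\delta h(x)/|h(x)|$ for a small fixed $\delta>0$. Then $\lambda\cdot h(x)\ge2\delta|h(x)|-O(|h(x)|^2)$, which gives (N3).

Thus $f_s$ is good, a contradiction. ∎

The extra degree in (2) now supplies the flatness.

**Lemma 2.4:** There is a semialgebraic set $\Omega\subset\mathcal A$, with complement of lower dimension, on which both players have unique optimal strategies. These are finitely supported. The slack polynomials (1) are good and depend semialgebraically on $P\in\Omega$.

*Proof:* Write $P=c+a(x)+b(y)+B(x,y)$, where $a,b$ have no constant term and every monomial of $B$ involves both players. By (2), the parameters $c,a,b,B$ vary independently. Represent strategies by their moment vectors in $M_X$ and $M_Y$. Then $(\nu,\mu)$ is an equilibrium exactly when $(p,\nu)\in\mathcal N_X$ and $(\tilde p,\mu)\in\mathcal N_Y$, where

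$$p=a+B(\cdot,\mu),\qquad \tilde p=-b-B(\nu,\cdot).$$

Its slack polynomials are $f_p$ and $f_{\tilde p}$. These equations express $P$ as a polynomial function of $c$, $B$, $(p,\nu)$ and $(\tilde p,\mu)$, on a domain of dimension $\dim\mathcal A$. By Lemma 2.3, the payoffs having an equilibrium with $(p,\nu)\in\mathcal E_X$ or $(\tilde p,\mu)\in\mathcal E_Y$ form a set of lower dimension. Remove this set.

Select an equilibrium $(\nu(P),\mu(P))$ semialgebraically. Remove also a closed set of lower dimension off which the selection and $\gamma^*(P)$ are $C^1$. Let $\Omega$ be what remains, and let $P\in\Omega$.

For a monomial $u(x)$ of degree $d+1$, the selected slack polynomial of $P+tu$ is

$$\gamma^*(P+tu)-P(x,\mu(P+tu))-tu(x).$$

Its derivative at $t=0$ is $-u$ plus a polynomial of degree at most $d$, because $B$ has degree at most $d$ in $x$. By nonnegativity, this derivative vanishes on the zero set $Z$ of $f_p$. So $Z$ is flat, and $f_p$ is good because $(p,\nu)\notin\mathcal E_X$.

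Finally, let $\nu'$ be any optimal strategy of Player 1. It is supported on $Z$, since $\int f_p\,d\nu'=0$. For all real $t$ and $z\in Z$,

$$\gamma^*(P+t\ell_z)\ge\gamma^*(P)+t\,\nu'(\{z\}).$$

Hence $\nu'(\{z\})$ equals the derivative of $\gamma^*$ in the direction $\ell_z$, and $\nu'$ is unique. The arguments for Player 2 are symmetric. ∎

### D. SOS characterization of the slack polynomials

We first derive an identity of bounded degree, and then turn it into an SOS certificate. We use Finsler's lemma: if $G\succeq0$ and the symmetric matrix $A$ is positive definite on $\ker G$, then $A+tG\succ0$ for large $t$.

**Lemma 2.5:** Every good $f\in\mathbb R[x]_{d+1}$ has a representation

$$f=w^TAw+\sum_{j\in J}\phi_j^2\,g_{i(j)}+\sum_l\tau_lq_l, \tag{5}$$

with a polynomial vector $w$ and a symmetric polynomial matrix $A$, such that:

1. The length of $w$ and all degrees are bounded in terms of $d$ and the description.
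2. The entries of $w$ include a basis of $I_{d+1}$, and $w_j=\phi_jg_{i(j)}$ for $j\in J$.
3. For all large $R$, we have $A+\Lambda_R\succeq R^{-1}\mathrm{Id}$ on $\hat X$. Here $\Lambda_R$ is diagonal, with entry $R/(1+Rg_{i(j)})$ in position $j\in J$ and zero elsewhere.

*Proof:* Let $h_z,\lambda_z$ be the data in (N1)–(N3) at each point $z$ of the zero set $Z$, and put

$$F=f-\sum_{z\in Z}\ell_z^4\,\big(\lambda_z\cdot h_z-K|h_z|^2\big). \tag{6}$$

At $z$, both $F$ and $\nabla F$ vanish. On $\ker Dh_z(z)$ the Hessian of $F$ agrees with the one in (N2), and the term with $K$ contributes $2K\,Dh_z^TDh_z$. Fix $K$ so large that $\nabla^2F(z)\succ0$ for all $z\in Z$.

*The polynomial $F$.* Let $u$ list a basis of $I_{d+1}$ and all the polynomials $\ell_z(x)(x_i-z_i)$. Since $Du(z)$ is injective, there are matrices $C_z\succ0$ with $Du(z)^TC_zDu(z)=\frac12\nabla^2F(z)$. The difference $F-u^T(\sum_z\ell_zC_z)u$ vanishes to third order on $Z$. The maximal ideals of distinct points are comaximal, so this difference lies in $I^3$. As $u$ generates $I$, we obtain

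$$F=u^TA_0u,\qquad A_0(z)=C_z\succ0\quad(z\in Z).$$

The degree of $A_0$ is bounded, by Hermann's theorem [11] that the multipliers in an ideal membership can be bounded in degree in terms of the numbers of variables and generators and the degrees of the data.

*The other terms of (6).* For a resolved description, let $r,v$ be the variables of the chart at $z$. Modulo (3), the summand for $z$ is

$$\beta\,(\ell_z^2\rho)^2,\qquad \rho=r,\quad \beta=\lambda_z\cdot v-Kr^2|v|^2+1-|v|^2.$$

At points of $\hat X$ over $z$ we have $r=0$. There either $v=0$, or $|v|=1$ and $\lambda_z\cdot v>0$ by (N3). So $\beta>0$ over $z$. In this case $J$ is empty.

For a regular description, the equations among the entries of $h_z$ contribute multiples of the $q_l$. The multiplier $\lambda$ of an active inequality $g_i$ is positive. This follows from (N3), applied to nearby points of $X$ at which $g_i$ is the only nonzero entry of $h_z$. The contribution of $g_i$ is

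$$\phi^2g_i+\beta\,(\ell_z^2\rho)^2,\qquad \phi=\sqrt\lambda\,\ell_z^2,\quad \rho=\sqrt\lambda\,g_i,\quad \beta=-K/\lambda.$$

In this case $J$ indexes the entries $\ell_z^2\rho=\phi g_i$.

In either case let $w$ consist of $u$ and all the polynomials $\ell_z^2\rho$. Then (5) holds with $A=A_0\oplus\operatorname{diag}(\beta)$. Each $\rho$ vanishes over its own point $z$, so the zero set of $w$ in $\hat X$ is exactly the preimage $\hat Z$ of $Z$.

*Definiteness on $\hat Z$.* For each entry $\ell_z^2\rho$, add $t|x-z|^2$ to the corresponding diagonal element of $A$. Subtract $t\ell_z^2\rho^2$ from the diagonal elements corresponding to $\ell_z(x_i-z_i)$, $i=1,\dots,n$. This leaves $w^TAw$ unchanged, and the subtracted terms vanish on $\hat Z$. For large $t$, the element corresponding to $\ell_z^2\rho$ becomes positive over $Z\setminus\{z\}$. Over $z$, the same element of $A+\Lambda_R$ equals $\beta>0$ in the resolved case, and $R-K/\lambda$ in the regular case.

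Thus, for some $R_0$, we have $A+\Lambda_{R_0}\succ0$ on an open neighborhood $O$ of $\hat Z$ in $\hat X$. Since $\Lambda_R$ increases with $R$, the same holds on $O$ for all $R\ge R_0$.

*Definiteness on $\hat X$.* By (5), on $\hat X$ we have

$$w^T(A+\Lambda_R)w=f-\sum_{j\in J}\frac{\phi_j^2\,g_{i(j)}}{1+Rg_{i(j)}}=f-O(1/R).$$

Fix $R\ge R_0$ for which this is positive on the compact set $\hat X\setminus O$. The matrix $G=|w|^2\mathrm{Id}-ww^T$ is positive semidefinite, and off $\hat Z$ its kernel is spanned by $w$. Finsler's lemma and compactness give $t'$ with $A+t'G+\Lambda_R\succ0$ throughout $\hat X$. As $w^TGw=0$ identically, we may replace $A$ by $A+t'G$. Increasing $R$ further gives the third property. ∎

Let $R(f)$ be the infimum of those $R\ge2$ for which there is a representation (5) that has properties 1 and 2, satisfies the inequality in 3, and has all coefficients of $A$ bounded by $R$. Because lengths and degrees are bounded, this is a first-order condition. So $R(f)$ is a finite semialgebraic function of the good polynomial $f$.

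We need the following form of the effective Positivstellensatz of Baldi and Mourrain. They state it for at least two variables; the remaining case follows by adding a variable constrained to be zero.

**Theorem 2.6 ([1]):** For every Archimedean description there is a constant $C$ with the following property. If $R\ge2$, $\deg p\le R$, $|p|\le R$ on the box, and $p\ge1/R$ on $\hat X$, then $p\in Q_k(\hat X)$ for all $k\ge R^C$.

**Lemma 2.7:** There is a constant $C$, depending only on $d$ and the description, with the following property. If $f\in\mathbb R[x]_{d+1}$ is good and $k\ge R(f)^C$, then $f-\sum_iu_i^2\in Q_k(\hat X)$ for some basis $(u_i)$ of $I_{d+1}$.

*Proof:* Take the integer $R=\lfloor R(f)\rfloor+1$ and a corresponding representation (5). Define the univariate polynomials

$$\sigma(t)=\big((1-Rt)(1-t^2)^{R^2}\big)^2,\qquad \psi(t)=\frac{1-\sigma(t)}t.$$

For $t\in[0,1]$ and $s=Rt$, we have $(1+s)\sigma(t)\le(1+s)(1-s)^2e^{-2s^2}\le1$. Hence $\psi(t)\ge R/(1+Rt)$ on $[0,1]$. On $[-1,1]$, Markov's inequality gives $|\psi|\le\max|\sigma'|\le R^{O(1)}$.

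Obtain $\tilde A$ from $A$ by adding $\psi(g_{i(j)})$ in each diagonal position $j\in J$. Then

$$f=w^T\tilde Aw+\sum_{j\in J}\phi_j^2\,\sigma(g_{i(j)})\,g_{i(j)}+\sum_l\tau_lq_l,$$

and the last two sums lie in $Q_k(\hat X)$ for $k=R^{O(1)}$. The matrix $\tilde A$ has degree $R^{O(1)}$, and norm at most $R_1=R^{O(1)}$ on the box. It satisfies $\tilde A\succeq\delta\,\mathrm{Id}$ on $\hat X$, where $\delta=1/R$.

Let $b$ be the length of $w$, and put $\eta=\delta/(8b)$. The function $\chi(t)=(\max(t,\delta)-\delta/2)^{1/2}$ has Lipschitz constant at most $\delta^{-1/2}$. By Jackson's approximation theorem, some polynomial $\pi$ of degree $R^{O(1)}$ satisfies $|\pi^2-\chi^2|\le\eta$ on $[-R_1,R_1]$. Therefore

$$E=\tilde A-\tfrac\delta2\mathrm{Id}-\pi(\tilde A)^2$$

has norm at most $\eta$ on $\hat X$, and norm $R^{O(1)}$ on the box. Expanding the right side verifies the identity

$$w^T\tilde Aw-\tfrac\delta4|w|^2=|\pi(\tilde A)w|^2+\frac14\sum_{i,j}\Big[(2\eta+E_{ij})(w_i+w_j)^2+(2\eta-E_{ij})(w_i-w_j)^2\Big].$$

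Each $2\eta\pm E_{ij}$ is at least $\eta$ on $\hat X$, so Theorem 2.6 represents it at order $R^{O(1)}$. Multiplying such a representation by a square preserves its form. Thus $f-\frac\delta4|w|^2\in Q_k(\hat X)$ for $k=R^{O(1)}$. Add back the squares of the entries of $w$ outside the basis of $I_{d+1}$, and rescale that basis. ∎

### E. SDP reformulation and duality

Let $k$ be at least the degree of $P$ and of all constraints. The program of order $k$ for Player 2 is

$$\min_{\gamma,L}\ \gamma\quad\text{s.t.}\quad \gamma-L(P(x,\cdot))\in Q_k(\hat X),\quad L\ge0\text{ on }Q_k(\hat Y),\quad L(1)=1. \tag{7}$$

Here $L$ is a linear functional on the polynomials of degree at most $2k$ in the variables of $\hat Y$. The dual program belongs to Player 1:

$$\max_{\gamma',L'}\ \gamma'\quad\text{s.t.}\quad L'(P(\cdot,y))-\gamma'\in Q_k(\hat Y),\quad L'\ge0\text{ on }Q_k(\hat X),\quad L'(1)=1. \tag{8}$$

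Written with Gram and moment matrices, these are the SDPs of [13], the multivariate form of the pair in [19]. For fixed descriptions their size is polynomial in $k$.

We say that order $k$ *solves the game* if two conditions hold. Both programs attain the optimal value $\gamma^*$. In addition, every optimal $L$, restricted to $\mathbb R[y]_k$, is integration against an optimal strategy of Player 2, and likewise for $L'$ and Player 1.

Our main result is the following.

**Theorem 2.8:** Let $X$ and $Y$ be nonempty compact semialgebraic sets with admissible descriptions. Let $\mathcal A$ be the space of all payoffs of total degree at most $D\ge1$, or any other family (2). There are a nonzero polynomial $\Delta$ on $\mathcal A$ and a constant $C$ such that, whenever $P\in\mathcal A$ and $\Delta(P)\ne0$:

1. Each player has a unique optimal strategy, and it is finitely supported.
2. The SDP pair (7)–(8) of every order $k\ge(1+\|P\|)^C/|\Delta(P)|$ solves the game.

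*Proof:* Let $P$ lie in the set $\Omega$ of Lemma 2.4, so that the first claim holds. Put $R(P)=R(f)+R(\tilde f)$. For a sufficiently large integer $C_1$, independent of $P$, take $k\ge R(P)^{C_1}$. Then Lemma 2.7 applies to both slack polynomials, the programs are defined, and $k\ge2\max(d,d')+2$.

Lift the atoms of $\mu^*$ to $\hat Y$. Since $f\in Q_k(\hat X)$, integration against the lifted measure is feasible in (7) with $\gamma=\gamma^*$. Conversely, let $(\gamma,L)$ be feasible. Integrating the first constraint against $\nu^*$ gives

$$\gamma\ \ge\ L(P(\nu^*,\cdot))=\gamma^*+L(\tilde f)\ \ge\ \gamma^*+\sum_iL(u_i^2)\ \ge\ \gamma^*,$$

where the $u_i$ come from Lemma 2.7 applied to $\tilde f$. So the optimal value is $\gamma^*$, and every optimal $L$ has $L(u_i^2)=0$ for all $i$.

By the Cauchy–Schwarz inequality, such an $L$ satisfies $L(pu_i)=0$ whenever $\deg p\le k$. Let $Z$ be the zero set of $\tilde f$ in $Y$. Lemma 2.2 now gives

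$$L(p)=\sum_{z\in Z}p(z)L(\ell_z)\qquad(p\in\mathbb R[y]_k).$$

The weights $L(\ell_z)=L(\ell_z^2)$ are nonnegative and sum to one. They define a strategy $\mu$ with $P(x,\mu)\le\gamma^*$ on $X$, so $\mu$ is optimal. Program (8) is handled in the same way.

It remains to bound $R(P)$. Its graph is semialgebraic of dimension $\dim\mathcal A$. Hence there is an identity $\sum_{j=0}^lc_j(P)R(P)^j=0$ on $\Omega$, with polynomials $c_j$ and $c_l\not\equiv0$. We have $l\ge1$ because $\Omega$ is dense. Cauchy's bound on roots gives

$$R(P)\le\frac{\sum_j|c_j(P)|}{|c_l(P)|}\qquad\text{when }c_l(P)\ne0.$$

Let $\Delta_0$ be a nonzero polynomial vanishing on $\mathcal A\setminus\Omega$. The $c_j$ and $\Delta_0$ grow at most polynomially in $\|P\|$. We may therefore take for $\Delta$ a small positive multiple of $(c_l\Delta_0)^{C_1}$, with $C$ sufficiently large. ∎

### F. Recovering the optimal strategies

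At the orders used in the proof, the moment matrices of an optimal $L$ in the variables $y$, of orders $d'$ and $d'+1$, have the same rank. By Lemma 2.2, this rank is the number of atoms of $\mu^*$. The atoms and weights can then be extracted by an eigenvalue computation [10]. The same applies to $\nu^*$.

One does not need to know $\Delta$ to use the theorem. As in [13], raise $k$ until the two objective values agree and the extraction yields probability measures on $X$ and $Y$ that reproduce the moments occurring in $P$. The constraints of (7)–(8) then certify an equilibrium. Theorem 2.8 shows that this procedure stops when $\Delta(P)\neq0$.

## III. EXAMPLES

The first example shows that the theorem covers games that require randomization. The other two show that its hypotheses cannot simply be dropped.

**Example 3.1:** Let $X=Y$ be the unit ball of $\mathbb R^n$, $n\ge2$, and let $P=|x-y|^2$. In pure strategies the maxmin is $0$ and the minmax is $1$, so no nearby payoff has a pure saddle point. For $P$ itself, every measure on the sphere with mean zero is optimal for Player 1. By Theorem 2.8, almost every nearby payoff of total degree at most $D$, for any $D\ge2$, has unique atomic optimal strategies, and one SDP pair finds them.

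**Example 3.2:** Total degree cannot be replaced by bidegree. Consider the Motzkin form

$$M(x)=x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2,$$

which is nonnegative but not SOS. It has no representation $\sigma_0+\sigma_1(1-|x|^2)$ with SOS multipliers, since the lowest-degree part of such an expression is SOS. The cones $Q_k$ of the unit ball are closed [15, Section 4.1]. In particular, $P=-M(x)$ is an exceptional payoff on the ball.

Now take the regular descriptions

$$X=\{(x,t)\in\mathbb R^4:t-M(x)=0,\ 1-|x|^2\ge0\},\qquad Y=\{y\in\mathbb R^3:1-|y|^2\ge0\}.$$

Every payoff of bidegree $(1,1)$ has the form $P=-c(y)t+x\cdot a(y)+b(y)$, with $a,b,c$ affine. Let $P$ be close to $-t+x\cdot y$. Then $a(y_0)=0$ for some $y_0\in Y$, and

$$c(y_0)>0,\qquad |a(y)|\ge\tfrac12|y-y_0|,\qquad |b(y)-b(y_0)|\le\tfrac14|y-y_0|.$$

Playing $y_0$ shows that $\gamma^*\le b(y_0)$.

Suppose the infimum in (7) is at most $b(y_0)$. The first moments of any feasible $L$ form a point of $Y$. Substitute $t=M(x)$ in the certificates and pass to a limit. We find $y\in Y$ such that $b(y_0)-P(x,M(x),y)$ lies in the cone $Q_{6k}$ of the ball. Evaluating at the zeros $(\pm1,\pm1,\pm1)/\sqrt3$ of $M$ gives

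$$b(y_0)-b(y)\ge|a(y)|/\sqrt3,$$

which forces $y=y_0$. But then $c(y_0)M\in Q_{6k}$, which is impossible.

So on an open set of payoffs of bidegree $(1,1)$, program (7) misses the value at every order. By Theorem 2.8, adding generic quadratic polynomials in each player's own variables restores exactness.

**Example 3.3:** Singular sets can need a resolved description. Let

$$X=\{x\in\mathbb R^2:x_2^2-x_1^3=0,\ 1-|x|^2\ge0\},$$

with $Y$ arbitrary. On $X$ we have $|x|\le\sqrt2\,x_1$. Hence, for every payoff of total degree at most $D$ that is close to $-x_1$, the slack polynomial $f$ vanishes at the origin and has nonzero gradient there. With the description above, an element of $Q_k$ that vanishes at the origin has zero gradient there. So no order solves any of these games.

In the description of Lemma 2.1, with the chart $h(x)=x$ at the origin, the obstruction disappears. For instance, $x_1=r^2(v_1+1-|v|^2)$ on $\hat X$, and the second factor is strictly positive.

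## IV. EXTENSIONS AND LIMITATIONS

### A. Random and perturbed payoffs

**Corollary 4.1:** In the setting of Theorem 2.8, let $P_0$ range over a bounded subset of $\mathcal A$, and let $0<\varepsilon\le1$. Draw $P$ uniformly from the ball of radius $\varepsilon$ about $P_0$ in $\mathcal A$. Then order $k$ solves the game with probability at least

$$1-C\varepsilon^{-1}k^{-\alpha},$$

where $C$ and $\alpha>0$ depend only on the descriptions, $\mathcal A$ and the bounded subset.

*Proof:* If $\Delta$ is constant, the claim is immediate. Otherwise let $l=\deg\Delta$, and let $U$ be the ball. Failure can occur only on a set $E=\{P\in U:|\Delta(P)|\le C'/k\}$. The top-degree part of $\Delta$ is unchanged by translation, so $\sup_U|\Delta|\ge c\,\varepsilon^l$ with $c>0$ independent of $P_0$ and $\varepsilon$. The inequality of Brudnyi and Ganzburg [4] states that

$$\sup_U|\Delta|\le\Big(\frac{4\dim\mathcal A\cdot\operatorname{vol}U}{\operatorname{vol}E}\Big)^l\sup_E|\Delta|$$

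for any subset $E$ of positive measure of a convex body $U$. The claim follows with $\alpha=1/l$. ∎

This also applies to exceptional games. For any fixed payoff $P_0$, take $\mathcal B=\{P_0\}$ in (2). With probability at least one half, an SDP pair of order polynomial in $1/\varepsilon$ solves the perturbed game exactly. It returns finitely supported strategies that are $O(\varepsilon)$-optimal for $P_0$.

### B. The order must depend on the payoff

Scheiderer [20] proved that if $\dim X\ge2$, there is a polynomial map $\varphi$ for which $\operatorname{conv}\varphi(X)$ has no semidefinite representation. This has the following consequence.

**Proposition 4.2:** If $\dim X\ge2$ and $D$ is sufficiently large, then, whatever the descriptions, no fixed order solves a dense set of payoffs of total degree at most $D$.

*Proof:* Let $D\ge\deg\varphi$, and suppose that order $k$ solves a dense set. For $a\in\mathbb R[x]_D$, take solved payoffs converging to $a(x)$. Their slack polynomials lie in $Q_k(\hat X)$ and converge to $\max_Xa-a$. So $Q_k(\hat X)\cap\mathbb R[x]_D$ is dense in the cone of polynomials of degree at most $D$ that are nonnegative on $X$. Its dual is therefore the moment cone of $X$. Semidefinite representability is preserved by dual cones, affine sections and linear images. Hence $\operatorname{conv}\varphi(X)$ is representable, a contradiction. ∎

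## V. CONCLUSIONS AND FUTURE WORK

For generic payoffs of a given total degree, the exact semidefinite solution of polynomial games extends from intervals to all compact semialgebraic strategy sets, once these are admissibly described. The reason is that an opponent cannot influence the top-degree terms of a player's expected payoff. Generically, this makes the best responses to the opponent's optimal strategy finite in number and nondegenerate, and an exact SOS certificate follows.

Two questions remain open here. Our proof gives no explicit value for the exponent $\alpha$, and the true decay rate would be of interest even on balls. We also do not know whether the failure in Example 3.2 can occur on balls or cubes, for generic payoffs of a given bidegree.
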